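\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{property}{\bf Property}

\begin{document}

\title{An irreducible oscillation in the identification time of Dynamic-Frame Aloha with known population size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Dynamic-Frame Aloha starts from a known number $n$ of tags and makes every frame as long as the backlog, it uses $ne-\zeta\ln n+\Oh(1)$ slots on average, where $\zeta=-0.5/\ln(1-e^{-1})$. We prove that the bounded term has no limit. Up to $\Oh(n^{-1}\ln^2 n)$ it is a periodic function of $\ln n$, whose Fourier coefficients satisfy $\limsup_k|c_k|^{1/k}=\rho$, with $\rho=e^{-2\pi^2\zeta}\approx4.5\cdot10^{-10}$. Moreover, $|c_k|/\rho^k$ is not bounded by any power of $k$. Hence the known upper and lower bounds cannot be made to meet, either by improving their constants or by adding finitely many harmonics. The oscillation persists with unequal slot durations (unless empty and collided slots are both free), with a fixed overhead per frame, and under any change of the procedure at finitely many backlog sizes. The proof uses no numerical computation.
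\end{abstract}

\section{Introduction}

Random access goes back to the Aloha system \cite{abramson}, and one of its main uses today is in radio frequency identification (RFID), where a reader must collect the identifiers of $n$ tags that share a channel. In Dynamic-Frame Aloha (DF-Aloha), due to Schoute \cite{schoute}, the reader announces a frame and each unidentified tag answers in one of its slots, chosen uniformly and independently. A tag that is alone in its slot is identified. The others form the backlog, and they try again in a new frame once the current one is over.

Barletta, Borgonovo and Cesana \cite{bbc} studied the case of known $n$. They showed that the mean number of slots is minimized by making each frame as long as the backlog, and that the resulting mean $L(n)$ satisfies
\begin{equation}\label{eq:old}
\frac{1.2}{n}\le ne-\zeta\ln n-L(n)<0.7,\qquad n\ge2,\qquad \zeta=-\frac{0.5}{\ln(1-e^{-1})}.
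\end{equation}
Later work dealt with frames that can be restarted \cite{restart} and with unknown $n$, where the efficiency obtained with a backlog estimator approaches $e^{-1}$ in an oscillatory way \cite{estimators}. To our knowledge, it has remained open whether the gap in (\ref{eq:old}) can be closed, that is, whether the middle term converges.

Related algorithms suggest that it might not. Tree protocols \cite{mf} and leader election by coin tossing \cite{prodinger} show small fluctuations that are periodic in $\ln n$. There the population splits binomially, and the Fourier coefficients of the fluctuation are explicit multiples of values of the Gamma function. Much less is known without binomial splitting. Janson, Lavault and Louchard \cite{jll} obtained a continuous periodic term in the mean number of rounds for a broad class of elimination procedures, but their theorem allows this term to be constant. For group Russian roulette, an occupancy process akin to DF-Aloha, van de Brug, Kager and Meester \cite{bkm} proved non-convergence with the help of rigorous computer bounds on the first $6000$ terms; see also \cite{cd}.

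In this paper we settle the question for DF-Aloha by an analytic argument. We show that
\[
L(n)=ne-\zeta\ln n-\Omega(2\zeta\ln n)+\Oh(n^{-1}\ln^2n),\qquad \Omega(x)=\sum_{k\in\mathbb Z}c_ke^{2\pi ikx},
\]
and that, with $\rho=e^{-2\pi^2\zeta}$ and some constant $C$,
\[
|c_k|\le\rho^k e^{C\ln^2(2k)}\quad(k\ge1),\qquad\qquad
\limsup_{k\to\infty}\frac{|c_k|}{k^N\rho^k}=\infty\quad\text{for every }N .
\]
The lower bound is the main result. It shows that $\Omega$ is not constant, so that the asymptotic gap in (\ref{eq:old}) can be reduced to $\max\Omega-\min\Omega>0$ and no further. It also shows that, unlike the coefficients in \cite{prodinger}, $c_k$ is not a polynomially bounded multiple of the corresponding Gamma value $\Gamma(1+4\pi i\zeta k)$.

The proof begins with Theorem \ref{th:cont}, which confines the singularities of a generating function of $\eps(n)=ne-L(n)$ to a segment. Lemmas \ref{lem:local} and \ref{lem:limit} describe this function near one end of the segment, and lead to the expansion and the upper bound in Theorem \ref{th:exp}. If the lower bound failed, Lemmas \ref{lem:limit} and \ref{lem:prop} would make $\eps(n)$ the moment sequence of a Schwartz distribution. Lemma \ref{lem:nodist} shows that this is impossible, and the main Theorem \ref{th:main} follows. Appendix A collects the tools on moment sequences and convolutions. Appendix B expresses the law of the backlog through an auxiliary random variable. No result of \cite{bbc} is used in the proofs.

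\section{Analysis}

Throughout we set
\[
p=e^{-1},\qquad q=1-p,\qquad \omega=\frac{2\pi}{|\ln q|}=4\pi\zeta,\qquad \rho=e^{-\pi\omega/2}=e^{-2\pi^2\zeta}.
\]
The letters $C$ and $c$ denote positive constants that may change from line to line. Products and quotients of sequences are taken term by term.

Let $\pi_n(j)$ be the probability that $j$ tags collide when $n$ tags use a frame of $n$ slots, with $\pi_0(0)=1$, and let $(Pf)(n)=\sum_j\pi_n(j)f(j)$. Then $L(0)=0$ and $L(n)=n+(PL)(n)$. Since a frame identifies $n(1-1/n)^{n-1}$ tags on average, the error $\eps(n)=ne-L(n)$ satisfies, as in \cite{bbc},
\begin{equation}\label{eq:rec}
\eps=P\eps+t,\qquad t(0)=0,\qquad t(n)=n\big(e(1-1/n)^{n-1}-1\big)\quad(n\ge1).
\end{equation}
The last expression is analytic at $n=\infty$, where its value is $1/2$. Expanding it in powers of $1/n$ gives, for large $n$,
\begin{equation}\label{eq:toll}
t(n)=\frac12+\int_0^\infty e^{-n\sigma}d_0(\sigma)\,d\sigma ,
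\end{equation}
with $d_0$ entire and of at most exponential growth.

Properties \ref{pr:U} and \ref{pr:pi} of Appendix B provide a random variable $U$, with a smooth density on $(0,e)$, such that
\begin{equation}\label{eq:pi}
\pi_n(j)=\binom nj\frac{m_j}{w_n},\qquad w_n=\E[U^n]=\frac{n^n}{n!},\qquad m_j=\E[(U-1)^j].
\end{equation}
We write $m=m^++m^-$ for the contributions of the events $U>1$ and $U<1$. With the binomial transform $(Bf)(n)=\sum_j\binom njf(j)$, recursion (\ref{eq:rec}) becomes
\begin{equation}\label{eq:main}
w\eps=B(m\eps)+wt .
\end{equation}

To a sequence $f$ of at most exponential growth we associate the function
\[
\widehat f(x)=\sum_{n\ge0}f(n)x^{-n-1},\qquad\text{so that}\qquad \widehat{Bf}(x)=\widehat f(x-1).
\]
Let $K$ be a compact real interval. We use three notions.
\begin{itemize}
\item $f$ is \emph{carried by} $K$ if $\widehat f$ extends analytically to $\mathbb C\setminus K$.
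\item Such an $f$ is \emph{moderate} at $x_0\in\mathbb R$ if $|\widehat f(x)|\le C|\Imag x|^{-N}$ for some $C,N$ and all non-real $x$ near $x_0$.
\item $f$ is a \emph{moment sequence on} $K$ if $f(n)=\langle\mathcal F,x^n\rangle$ for a Schwartz distribution $\mathcal F$ supported in $K$.
\end{itemize}
Their basic rules are in Lemma \ref{lem:rules} of Appendix A. Clearly $w$, $m^+$ and $m^-$ are moment sequences on $[0,e]$, $[0,e-1]$ and $[-1,0]$. By Lemma \ref{lem:rules}d, $t$ is a moment sequence on $[0,1]$.

\begin{theorem}\label{th:cont}
The error has the following properties:
\begin{enumerate}
\item[(a)] $\eps(n)=\Oh(\ln n)$;
\item[(b)] $\eps$ is carried by $[0,1]$, and $|\widehat\eps(x)|\le e^{C\ln^2(4/r)}$ whenever $0<r\le2$ and $\operatorname{dist}(x,[0,1])\ge r$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Since $(1-1/n)^{n-1}\ge p$, the mean backlog after $l$ frames is at most $nq^l$. The sequence $t$ is bounded and $t(0)=0$. Hence $\eps=\sum_{l\ge0}P^lt$ and $|\eps(n)|\le C\sum_l\min\{1,nq^l\}=\Oh(\ln n)$.

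(b) Suppose that $\widehat\eps$ is analytic near the set $\{\operatorname{dist}(x,[0,1])\ge r\}$, and let $H(r)$ be the supremum of $|\widehat\eps|$ on this set. For $r=2$ the supposition holds by (a). Cauchy's formula on the curve at distance $r$ from $[0,1]$, together with (\ref{eq:pi}), gives
\[
w_n(P\eps)(n)=\frac1{2\pi i}\oint\E\big[(1+x(U-1))^n\big]\,\widehat\eps(x)\,dx .
\]
We have $(P\eps)(0)=0$, and $1/w_n=n\int_0^\infty(\tau e^{-\tau})^nd\tau$ for $n\ge1$. Summing over $n$ we obtain, for large $|y|$,
\begin{equation}\label{eq:Phat}
\widehat{P\eps}(y)=\frac1{2\pi i}\oint\E\left[\int_0^\infty\frac{a\,d\tau}{(y-a)^2}\right]\widehat\eps(x)\,dx,
\qquad a=\tau e^{-\tau}\big(1+x(U-1)\big).
\end{equation}
Here $0\le\tau e^{-\tau}\le p$, and $1+x(U-1)$ lies within $(e-1)r$ of $[0,e]$. Thus $a$ lies within $qr$ of $[0,1]$, and $|a|\le C\tau e^{-\tau}$. Formula (\ref{eq:Phat}) therefore continues $\widehat\eps=\widehat{P\eps}+\widehat t$ to all points at distance greater than $qr$ from $[0,1]$. As $t$ is a moment sequence on $[0,1]$, it also gives, for some fixed $N$,
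\[
H(\sqrt q\,r)\le Cr^{-2}H(r)+Cr^{-N}.
\]
Starting from $2$, any distance $r$ is reached in $\Oh(\ln(4/r))$ steps. Each step multiplies $1+H$ by at most a fixed power of $4/r$, which proves the bound.
\end{IEEEproof}

We now look at the end point $x=1$. For a sequence $f$ let
\[
Y_f(\xi)=\frac{\xi\,\widehat f(1+\xi)}{\sqrt{1+\xi}},\qquad\text{and let}\qquad Z(\xi)=Y_\eps(\xi)+\zeta\ln\xi .
\]
By Theorem \ref{th:cont}, $Z$ is analytic in the unit disc slit along $(-1,0]$. For $0<\delta\le1$ we denote by $\Sigma_\delta$ the sector $|\arg\xi|\le\pi-\delta$, and by $M_\delta(r)$ the maximum of $|Z|$ on $\Sigma_\delta\cap\{|\xi|=r\}$. The next lemma says that $Z$ is almost invariant under $\xi\mapsto q\xi$. Its uniformity in $\delta$ is essential for the lower bound.

\begin{lemma}\label{lem:local}
There are $r_0\in(0,1/2)$ and $C_0$, independent of $\delta$, such that for $\xi\in\Sigma_\delta$ with $|\xi|=r\le r_0$,
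\begin{equation}\label{eq:local}
|Z(q\xi)-Z(\xi)|\le C_0\,r\big(\ln^2r+M_\delta(r)+M_\delta(qr)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first study multiplication by a sequence $D$ that, for large $n$, has the form
\[
D(n)=D_\infty+\int_0^\infty e^{-n\sigma}d(\sigma)\,d\sigma ,
\]
with $d$ continuous, exponentially bounded and analytic at $0$. Let $f$ be polynomially bounded, and suppose that $Y_f$ continues analytically to a slit neighbourhood of $0$. Fix a small $\eta>0$. The integral over $\sigma>\eta$ is $\Oh(e^{-\eta n})$, so for $x>1$, and up to a function analytic at $x=1$,
\[
\widehat{Df}(x)-D_\infty\widehat f(x)=\int_0^\eta d(\sigma)e^\sigma\widehat f(e^\sigma x)\,d\sigma=\frac1x\int_x^{e^\eta x}d\big(\ln(x'/x)\big)\widehat f(x')\,dx' .
\]
Replacing the upper limit by $e^\eta$ again changes this by a function analytic at $1$. The resulting formula continues $Y_{Df}$ to a slit neighbourhood of $0$. Put $x=1+\xi$ and $x'=1+\xi'$, and let $\xi'$ run along the circular arc from $\xi$ to $r=|\xi|$ and then along the real axis. This gives, in the whole slit neighbourhood,
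\begin{equation}\label{eq:mult}
|Y_{Df}(\xi)-D_\infty Y_f(\xi)|\le Cr\left(1+\max_{\text{arc}}|Y_f|+\int_r^{e^\eta-1}|Y_f(r')|\frac{dr'}{r'}\right).
\end{equation}

By (\ref{eq:toll}) we may take $D=t$. We may also take for $D$ the sequences $D_1,D_2$ of Property \ref{pr:D}, for which $D_\infty=1$. The constant sequence $1$ has $Y_1(\xi)=(1+\xi)^{-1/2}$, so two applications of (\ref{eq:mult}) give
\begin{equation}\label{eq:Yt}
Y_{D_1t}(\xi)=\tfrac12+\Oh(r|\ln r|).
\end{equation}
By Theorem \ref{th:cont}a, $Y_\eps(r')=\Oh(|\ln r'|)$ for small $r'>0$. Hence (\ref{eq:mult}) also gives
\begin{equation}\label{eq:Ye}
|Y_{D_j\eps}(\xi)-Y_\eps(\xi)|\le Cr\big(\ln^2r+M_\delta(r)\big),\qquad j=1,2,\quad \xi\in\Sigma_\delta .
\end{equation}

We now multiply (\ref{eq:main}) by $D_1/w$ and use Property \ref{pr:D}a. The result is
\begin{equation}\label{eq:conj}
D_1\eps=Q(D_2\eps)+D_1t+\frac{D_1}{w}B(m^-\eps),\qquad
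(Qg)(n)=\sqrt q\,\sum_{j=0}^n\binom{n+1/2}{n-j}p^{n-j}q^jg(j).
\end{equation}
By Lemma \ref{lem:rules}b, $m^-\eps$ is carried by $[-1,0]$. So $B(m^-\eps)$ is carried by $[0,1]$ and grows subexponentially, and the last term of (\ref{eq:conj}) decays exponentially. As for $Q$, the binomial series gives
\[
\sum_{n\ge j}\binom{n+1/2}{n-j}p^{n-j}y^{-n-1}=y^{1/2}(y-p)^{-j-3/2}.
\]
With $y=p+qx$ we get $\widehat{Qg}(y)=q^{-1}(y/x)^{1/2}\,\widehat g(x)$, that is, $Y_{Qg}(q\xi)=Y_g(\xi)$. Therefore
\[
Y_{D_1\eps}(q\xi)=Y_{D_2\eps}(\xi)+Y_{D_1t}(q\xi)+\xi R(\xi),
\]
with $R$ analytic at $0$. This holds for $\xi>0$, and by continuation in a slit neighbourhood of $0$. Inserting (\ref{eq:Yt}) and (\ref{eq:Ye}), and using $\zeta\ln q=-1/2$, we obtain (\ref{eq:local}).
\end{IEEEproof}

From now on $r_0$ is fixed and small, with $4C_0r_0\le1-q$, and we put $S_\delta=\sup_{r\le r_0}M_\delta(r)$.

\begin{lemma}\label{lem:limit}
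The limit $Z_\infty(\xi)=\lim_{l\to\infty}Z(q^l\xi)$ exists and is analytic for $|\arg\xi|<\pi$, and $Z_\infty(q\xi)=Z_\infty(\xi)$. With $S_\delta^\infty=\sup_{\Sigma_\delta}|Z_\infty|$ and $C$ independent of $\delta$, we have:
\begin{enumerate}
\item[(a)] $S_\delta^\infty\le S_\delta\le e^{C\ln^2(2/\delta)}$;
\item[(b)] $Z(\xi)-Z_\infty(\xi)=\Oh(|\xi|\ln^2|\xi|)$ as $\xi\to0$ in any fixed $\Sigma_\delta$;
\item[(c)] $S_\delta\le2S_\delta^\infty+C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Summing (\ref{eq:local}) over $\xi,q\xi,\dots,q^{l-1}\xi$ gives, for $\xi\in\Sigma_\delta$ with $|\xi|=r\le r_0$,
\begin{equation}\label{eq:sum}
|Z(q^l\xi)-Z(\xi)|\le Cr\ln^2r+\frac{r}{2r_0}\max_{0\le j\le l}M_\delta(q^jr).
\end{equation}
The maximum on the right is therefore at most $M_\delta(r)+C$ plus half of itself. It follows that
\[
S_\delta\le2\max_{qr_0\le r\le r_0}M_\delta(r)+C .
\]
The points $1+\xi$ involved in this last maximum are at distance at least $c\delta$ from $[0,1]$, so Theorem \ref{th:cont}b gives the upper bound in (a). Since $S_\delta$ is finite, (\ref{eq:local}) shows that $Z(q^l\xi)$ converges locally uniformly, and clearly $S_\delta^\infty\le S_\delta$. Letting $l\to\infty$ in (\ref{eq:sum}) yields
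\[
|Z(\xi)-Z_\infty(\xi)|\le Cr\ln^2r+\frac{r}{2r_0}S_\delta .
\]
This proves (b). It also gives $S_\delta\le S_\delta^\infty+C+S_\delta/2$, which proves (c).
\end{IEEEproof}

The usual Hankel contour argument \cite{fo} now gives the expansion.

\begin{theorem}\label{th:exp}
There is a real function $\Omega(x)=\sum_kc_ke^{2\pi ikx}$ such that
\begin{gather}
\eps(n)=\zeta\ln n+\Omega(2\zeta\ln n)+\Oh(n^{-1}\ln^2n),\label{eq:exp}\\
|c_k|\le\rho^{|k|}e^{C\ln^2(2|k|)},\qquad k\ne0.\label{eq:upper}
\end{gather}
\end{theorem}
\begin{IEEEproof}
The function $Z_\infty(e^z)$ is analytic for $|\Imag z|<\pi$ and has period $2\pi/\omega$. Hence
\begin{equation}\label{eq:fourier}
Z_\infty(\xi)=\sum_kz_k\xi^{-i\omega k},\qquad |z_k|\le S_\delta^\infty e^{-\omega|k|(\pi-\delta)} .
\end{equation}
Taking $\delta=1/|k|$ in Lemma \ref{lem:limit}a gives $|z_k|\le\rho^{2|k|}e^{C\ln^2(2|k|)}$ for $k\neq0$.

In $\eps(n)=\frac1{2\pi i}\oint x^n\widehat\eps(x)\,dx$ we put $x=1+\xi$. We take a contour made of the segments $\arg\xi=\pm3\pi/4$, $1/n\le|\xi|\le r_0$, joined by the arc $|\xi|=1/n$, $|\arg\xi|\le3\pi/4$. We close it by an arc of a circle $|x|=\text{const}<1$ through the negative axis, whose contribution is exponentially small. On the rest of the contour
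\[
x^n\widehat\eps(x)=(1+\xi)^{n+1/2}\,\frac{Z(\xi)-\zeta\ln\xi}{\xi},\qquad
(1+\xi)^{n+1/2}=e^{n\xi}+\Oh\big((|\xi|+n|\xi|^2)e^{-cn|\xi|}\big).
\]
By Lemma \ref{lem:limit}b, replacing $(1+\xi)^{n+1/2}$ by $e^{n\xi}$ and $Z$ by $Z_\infty$ changes the integral by $\Oh(n^{-1}\ln^2n)$. Extending the two segments to infinity then changes it by an exponentially small amount. On the resulting contour, Hankel's formula and its derivative at $s=0$ read
\[
\frac1{2\pi i}\int e^{n\xi}\xi^{-1-s}d\xi=\frac{n^s}{\Gamma(1+s)},\qquad
-\frac1{2\pi i}\int e^{n\xi}\,\frac{\ln\xi}{\xi}\,d\xi=\ln n+\gamma ,
\]
where $\gamma$ is Euler's constant. The series (\ref{eq:fourier}) converges uniformly there, so (\ref{eq:exp}) holds with $c_0=z_0+\zeta\gamma$ and $c_k=z_k/\Gamma(1+i\omega k)$ for $k\ne0$. The function $\Omega$ is real because $Z_\infty$ is real for $\xi>0$. Finally, $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ gives
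\begin{equation}\label{eq:zc}
c\,|k|^{1/2}\rho^{|k|}|c_k|\le|z_k|\le C|k|^{1/2}\rho^{|k|}|c_k|,\qquad k\ne0,
\end{equation}
and (\ref{eq:upper}) follows.
\end{IEEEproof}

We turn to the lower bound. The next lemma runs the recursion backwards, to carry information from the point $1$ to the whole segment.

\begin{lemma}\label{lem:prop}
If $\eps$ is moderate at $1$, then it is a moment sequence on $[0,1]$.
\end{lemma}
\begin{IEEEproof}
Let $a\ge0$ be the smallest number such that $\eps$ is moderate at every point of $(a,\infty)$. Being moderate is an open condition, so $a<1$. By Lemma \ref{lem:rules}c, $w\eps$ is moderate on $(ea,\infty)$. The moment sequence $wt$ is moderate everywhere, so by (\ref{eq:main}) $m\eps$ is moderate on $(ea-1,\infty)$.

Since $m^-\eps$ is carried by $[-1,0]$, the sequence $m^+\eps$ is moderate on $(a',\infty)$, where $a'=\max\{ea-1,0\}$. By Property \ref{pr:D}b, $1/m^+$ is a moment sequence on $[0,1/(e-1)]$. Lemma \ref{lem:rules}c then shows that $\eps$ is moderate on $(a'/(e-1),\infty)$. Thus $(e-1)a\le\max\{ea-1,0\}$, and since $a<1$ this forces $a=0$.

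It follows that $m\eps$ is moderate on $(-1,\infty)$. It is also moderate at $-1$, by Lemma \ref{lem:rules}c, because for non-zero $u\in[-1,e-1]$ the point $-1/u$ is either negative or at least $1$. By (\ref{eq:main}), $w\eps$ is then moderate on all of $[0,e]$, so it is a moment sequence by Lemma \ref{lem:rules}a. Multiplying by $1/w$, which is a moment sequence on $[0,p]$ by Property \ref{pr:D}b, completes the proof.
\end{IEEEproof}

The key lemma exploits the different behaviour of $U$ at the two ends of its range. Multiplication by $w$ smooths a distribution by half a derivative, while multiplication by $m^-$ smooths it only logarithmically. Equation (\ref{eq:main}) equates the two results, so a distributional solution would have to be smooth. This turns out to be incompatible with a branch point of $t$.

\begin{lemma}\label{lem:nodist}
The error $\eps$ is not a moment sequence on $[0,1]$.
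\end{lemma}
\begin{IEEEproof}
Suppose that $\eps(n)=\langle\mathcal E,x^n\rangle$, with $\mathcal E$ supported in $[0,1]$. Then $w\eps$, $m\eps$ and $wt$ are the moments of the distributions
\begin{equation}\label{eq:ABT}
\langle\mathcal A,\varphi\rangle=\langle\mathcal E,\E[\varphi(xU)]\rangle,\qquad
\langle\mathcal B,\varphi\rangle=\langle\mathcal E,\E[\varphi(x(U-1))]\rangle,\qquad
\langle\mathcal T,\varphi\rangle=\E[(e-U)\varphi'(U)] .
\end{equation}
For the last one we used $w_nt(n)=n(ew_{n-1}-w_n)$, $n\ge1$. A compactly supported distribution is determined by its moments, so (\ref{eq:main}) gives
\begin{equation}\label{eq:dist}
\mathcal A(y)=\mathcal B(y-1)+\mathcal T(y).
\end{equation}
Note that $\mathcal T$ is a smooth function on $(0,e)$.

\textbf{Part I.} We show that $\mathcal B$ is smooth near $0$. Restrict $\mathcal E$ and $\mathcal A$ to the positive half-line, and $\mathcal B$ to the negative one. Push them forward by the maps $x\mapsto-\ln x$, $y\mapsto-\ln(y/e)$ and $y\mapsto-\ln(-y)$, respectively. By (\ref{eq:ABT}) they become
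\[
\widetilde{\mathcal E},\qquad\kappa_1*\widetilde{\mathcal E},\qquad\kappa_3*\widetilde{\mathcal E},
\]
where $\widetilde{\mathcal E}$ is supported in $[0,\infty)$ and $\kappa_1,\kappa_3$ are the densities of Property \ref{pr:kappa}. These changes of variable preserve the local Sobolev spaces $H^\beta_{\rm loc}$.

Being compactly supported, $\mathcal E$ belongs to $H^\beta_{\rm loc}(0,1)$ for some real $\beta$. Lemma \ref{lem:conv}a gives $\mathcal A\in H^{\beta+1/2}_{\rm loc}(0,e)$. By (\ref{eq:dist}), $\mathcal B\in H^{\beta+1/2}_{\rm loc}(-1,e-1)$. Restricting to $(-1,0)$ and applying Lemma \ref{lem:conv}b, we get $\mathcal E\in H^{\beta+1/4}_{\rm loc}(0,1)$. By iteration these statements hold for every $\beta$. Hence $\mathcal B$ is smooth on $(-1,e-1)$, an interval that contains $0$.

\textbf{Part II.} A distribution of order at most $N$ supported in a compact interval acts continuously on the $C^N$ functions on that interval \cite[Sec.~2.3]{hor}. So, for all large real $s$, we may put $F(s)=\langle\mathcal E,x^s\rangle$, and (\ref{eq:ABT}) gives
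\[
\langle\mathcal B,\max\{-y,0\}^s\rangle=F(s)\,\E[(1-U)^s;\,U<1].
\]
By Part I, the left side extends to a real-analytic function of $s\in(0,\infty)$. The expectation is positive and real-analytic there. Hence $F$ also extends real-analytically to $(0,\infty)$.

Next consider $\mathcal C=\mathcal A-\mathcal T$. It is supported in $[0,e]$, and its moments are $b=B(m\eps)=w\,P\eps$, so that $b(n)=\Oh(e^n\ln n)$. With $w(s)=\E[U^s]$ we have, for large $s$,
\begin{equation}\label{eq:T}
\langle\mathcal C,y^s\rangle=w(s)F(s)-T(s),\qquad T(s)=\langle\mathcal T,y^s\rangle=es\,w(s-1)-s\,w(s).
\end{equation}
We continue the left side by a truncated form of Ramanujan's interpolation formula. For non-integer $s>-1$ and $0<y<3$,
\[
\int_0^3\frac{r^s\,dr}{r+y}=-\frac{\pi y^s}{\sin\pi s}+\sum_{n\ge0}\frac{(-y)^n3^{s-n}}{s-n}.
\]
Indeed, for $-1<s<0$ this is Euler's integral over $(0,\infty)$ minus the expanded integral over $(3,\infty)$, and the general case follows by continuation in $s$. For large $s$ the identity holds in $C^N[0,e]$, and we may apply $\mathcal C$ to it. Since $\widehat b(-r)=-\langle\mathcal C,(r+y)^{-1}\rangle$, we obtain
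\begin{equation}\label{eq:ram}
\langle\mathcal C,y^s\rangle=\frac{\sin\pi s}{\pi}\left(\int_0^3r^s\,\widehat b(-r)\,dr+\sum_{n\ge0}\frac{(-1)^nb(n)3^{s-n}}{s-n}\right).
\end{equation}
Now $\widehat b(-r)=\widehat{m^+\eps}(-1-r)+\widehat{m^-\eps}(-1-r)$. The first term is bounded, because $m^+\eps$ is carried by $[0,e-1]$. Since $|m^-_n|\le1$, Theorem \ref{th:cont}a bounds the second by
\[
\sum_n|\eps(n)|(1+r)^{-n-1}=\Oh\big(r^{-1}\ln(1/r)\big),\qquad r\to0 .
\]
The integral in (\ref{eq:ram}) is therefore analytic for $\Real s>0$, and the poles of the series are cancelled by the sine. So the whole right side is analytic for $\Real s>0$.

By (\ref{eq:T}), the function $T$, which is real-analytic for $s>1$, now extends real-analytically across $s=1$. But $w(s)=s^s/\Gamma(s+1)$ by Property \ref{pr:U}, so $w(s)\to1$ and $w'(s)\to-\infty$ as $s\downarrow0$. Hence $T'(s)\to-\infty$ as $s\downarrow1$, a contradiction.
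\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{th:main}
The Fourier coefficients of the function $\Omega$ of Theorem \ref{th:exp} satisfy
\begin{equation}\label{eq:lower}
\limsup_{k\to\infty}\frac{|c_k|}{k^N\rho^k}=\infty\qquad\text{for every }N .
\end{equation}
In particular, infinitely many of them are non-zero, and $\limsup_{k\to\infty}|c_k|^{1/k}=\rho=e^{-2\pi^2\zeta}$.
\end{theorem}
\begin{IEEEproof}
Suppose that (\ref{eq:lower}) fails for some $N$, which we may take positive. Since $|c_{-k}|=|c_k|$, inequality (\ref{eq:zc}) gives $|z_k|\le C|k|^{N+1}e^{-\pi\omega|k|}$ for $k\ne0$. On $\Sigma_\delta$ we have $|\xi^{-i\omega k}|\le e^{\omega|k|(\pi-\delta)}$, so
\[
S_\delta^\infty\le|z_0|+C\sum_{k\ge1}k^{N+1}e^{-\omega k\delta}\le C\delta^{-N-2}.
\]
By Lemma \ref{lem:limit}c, also $S_\delta\le C\delta^{-N-2}$. A non-real $\xi$ with $|\xi|\le r_0$ belongs to $\Sigma_\delta$ for $\delta=|\Imag\xi|$. Therefore
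\[
|\widehat\eps(1+\xi)|\le C\,\frac{S_\delta+|\ln\xi|}{|\xi|}\le C|\Imag\xi|^{-N-3},
\]
and $\eps$ is moderate at $1$. Lemma \ref{lem:prop} then contradicts Lemma \ref{lem:nodist}. This proves (\ref{eq:lower}). The last statement follows from (\ref{eq:lower}) and (\ref{eq:upper}).
\end{IEEEproof}

The first consequence identifies the best asymptotic constants in (\ref{eq:old}).

\begin{corollary}\label{cor:gap}
The limit points of $ne-\zeta\ln n-L(n)$ fill the interval $[\min\Omega,\max\Omega]$, which has positive length. There is no trigonometric polynomial $\Omega_0$ of period $1$, constants included, such that $L(n)=ne-\zeta\ln n-\Omega_0(2\zeta\ln n)+o(1)$.
\end{corollary}
\begin{IEEEproof}
The sequence $2\zeta\ln n$ tends to infinity with increments tending to zero, so every point modulo $1$ is one of its limit points. As $\Omega$ is continuous, (\ref{eq:exp}) gives the stated interval and forces $\Omega_0=\Omega$. By Theorem \ref{th:main}, $\Omega$ is not a trigonometric polynomial.
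\end{IEEEproof}

The second consequence is that the oscillation does not depend on slots having equal durations, or on how small backlogs are handled. Let successful, empty and collided slots last $\tau_s,\tau_e,\tau_c\ge0$, and let each frame carry an overhead $\tau_f\ge0$. Let $\lambda(n)$ be the mean duration of a frame with $n$ tags and $n$ slots.

\begin{corollary}\label{cor:general}
Assume $\tau_e+\tau_c>0$. Let $\Lambda$ be any real sequence with $\Lambda(0)=0$ and $\Lambda(n)=\lambda(n)+(P\Lambda)(n)$ for all large $n$. Put
\[
\theta=\tau_s+\tau_e+(e-2)\tau_c,\qquad t_\infty=\frac{\tau_c}2+\frac{\tau_e-\tau_c}{e}-\tau_f .
\]
Then
\[
\Lambda(n)=\theta n-2\zeta t_\infty\ln n-\Omega_\Lambda(2\zeta\ln n)+\Oh(n^{-1}\ln^2n),
\]
where $\Omega_\Lambda$ has period $1$ and its Fourier coefficients satisfy (\ref{eq:upper}) and (\ref{eq:lower}).
\end{corollary}
\begin{IEEEproof}
Redefine $\eps(n)=\theta n-\Lambda(n)$ and $t=\eps-P\eps$, so that $t(0)=0$. On average a frame has $nw_{n-1}/w_n$ successful slots and $(n-1)w_{n-1}/w_n$ empty ones. Hence, for large $n$,
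\[
t(n)=(e\tau_cn+\tau_e-\tau_c)\frac{w_{n-1}}{w_n}-\tau_cn-\tau_f,\qquad \frac{w_{n-1}}{w_n}=\Big(1-\frac1n\Big)^{n-1}.
\]
This expression is analytic at infinity, with value $t_\infty$. Outside Lemma \ref{lem:nodist}, nothing else about $t$ was used. Those proofs therefore stand, with $t_\infty$ in place of $1/2$ in (\ref{eq:toll}) and (\ref{eq:Yt}), and with $Z=Y_\eps+2\zeta t_\infty\ln\xi$.

In Lemma \ref{lem:nodist} we now have, up to a finite combination of the values $\varphi^{(l)}(0)$,
\[
\langle\mathcal T,\varphi\rangle=\E\Big[\tau_c(e-U)\varphi'(U)+(\tau_e-\tau_c)\frac{\varphi(U)-\varphi(0)}{U}-\tau_f\varphi(U)\Big].
\]
Thus $\mathcal T$ is still smooth on $(0,e)$, and for large $s$
\[
T(s)=(e\tau_cs+\tau_e-\tau_c)\,w(s-1)-(\tau_cs+\tau_f)\,w(s).
\]
The right side is real-analytic for $s>1$. Since $(e-1)\tau_c+\tau_e>0$, its derivative again tends to $-\infty$ as $s\downarrow1$, and the same contradiction follows.
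\end{IEEEproof}

\section{Conclusions}

For DF-Aloha with known backlog and frames as long as the backlog, the term that follows $ne-\zeta\ln n$ in the mean identification time is a non-constant periodic function of $\ln n$. Its extreme values are the best asymptotic constants in bounds of the form (\ref{eq:old}), and the exponential decay rate of its harmonics is exactly $e^{-2\pi^2\zeta}$. The lower bound is proved by contradiction. It holds along a subsequence of harmonics, and it gives no numerical value for $\max\Omega-\min\Omega$. The precise growth of $|c_k|/\rho^k$, which we have shown to exceed every power of $k$ infinitely often and to be at most $e^{C\ln^2(2k)}$, remains open.

\appendices
\section{}

The facts in this appendix are of a standard kind. Parts (b) and (c) of the first lemma are versions of Hadamard's multiplication theorem.

\begin{lemma}\label{lem:rules}
Let $f$ be carried by a compact interval $K$ containing $0$, and let $g$ be a moment sequence on a compact interval $J$.
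\begin{enumerate}
\item[(a)] $f$ is a moment sequence on $K$ if and only if it is moderate at every point of $K$.
\item[(b)] $fg$ is carried by the product set $JK$. If $f$ is a moment sequence on $K$, then $fg$ is one on $JK$.
\item[(c)] If $y_0\ne0$ is real and $f$ is moderate at $y_0/u$ for all $u\in J\setminus\{0\}$, then $fg$ is moderate at $y_0$.
\item[(d)] If $R(s)$ is analytic and polynomially bounded in a right half-plane, every sequence that equals $R(n)$ for large $n$ is a moment sequence on $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) If $f(n)=\langle\mathcal F,u^n\rangle$, then $\widehat f(x)=\langle\mathcal F,(x-u)^{-1}\rangle$, and $f$ is moderate because $\mathcal F$ has finite order. Conversely, an analytic function bounded by a power of $1/|\Imag x|$ has boundary values on the real axis in the sense of distributions \cite[Thm.~3.1.11]{hor}. The distribution $(\widehat f(x-i0)-\widehat f(x+i0))/(2\pi i)$ is supported in $K$. Flattening the contour in $f(n)=\frac1{2\pi i}\oint x^n\widehat f(x)\,dx$ shows that its moments are $f(n)$.

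(b) Let $g(n)=\langle\mathcal G,u^n\rangle$ and $\Phi(z)=\sum_nf(n)z^n=\widehat f(1/z)/z$. The function $\Phi$ is analytic at $0$ and wherever $1/z\notin K$. Hence
\begin{equation}\label{eq:had}
\widehat{fg}(y)=y^{-1}\langle\mathcal G,\Phi(u/y)\rangle
\end{equation}
is analytic for $y\notin JK$. If $f$ is the moment sequence of $\mathcal F$, then $fg$ is that of $\varphi\mapsto\langle\mathcal F\otimes\mathcal G,\varphi(xu)\rangle$.

(c) By (\ref{eq:had}) it suffices to bound finitely many $u$-derivatives of $\Phi(u/y)$, for $u$ near $J$ and $y$ near $y_0$. For small $|u|$ they are bounded. For the other $u$ we have $|\Imag(y/u)|\ge c|\Imag y|$, so compactness and Cauchy's estimates bound them by a power of $1/|\Imag y|$.

(d) By Laplace inversion, $R(s)=s^N\int_0^\infty e^{-s\sigma}\psi(\sigma)\,d\sigma$ for some integer $N\ge0$ and some continuous, exponentially bounded $\psi$. For a suitable $n_1$ and all $n\ge n_1$, the integral at $s=n$ equals $\int x^{n-n_1}d\mu(x)$, with $\mu$ a finite complex measure on $[0,1]$. These numbers are moments of the distribution $\varphi\mapsto\int x^{-n_1}(\varphi-\varphi_0)\,d\mu$, where $\varphi_0$ is the Taylor polynomial of $\varphi$ at $0$ of degree $n_1-1$. Multiplying moments by $n$ amounts to replacing $\varphi$ by $x\varphi'$. Changing finitely many of them amounts to adding a distribution supported at $0$.
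\end{IEEEproof}

\begin{lemma}\label{lem:conv}
Let $\kappa\ge0$ be integrable, zero on $(-\infty,0)$ and smooth on $I=(0,\infty)$. Let $\mathcal F$ be a distribution supported in $[0,\infty)$, and let $\beta$ be real.
\begin{enumerate}
\item[(a)] If $\sigma^{1/2}\kappa(\sigma)$ is smooth up to $\sigma=0$, then $\mathcal F\in H^\beta_{\rm loc}(I)$ implies $\kappa*\mathcal F\in H^{\beta+1/2}_{\rm loc}(I)$.
\item[(b)] Suppose that, for small $\sigma>0$ and every $l\ge0$,
\begin{equation}\label{eq:logker}
\int_0^\sigma\kappa\ge\frac{c}{\ln(1/\sigma)},\qquad|\kappa^{(l)}(\sigma)|\le\frac{C_l}{\sigma^{1+l}\ln^2\sigma}.
\end{equation}
Then $\kappa*\mathcal F\in H^\beta_{\rm loc}(I)$ implies $\mathcal F\in H^{\beta-1/4}_{\rm loc}(I)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use the pseudolocal property of Fourier multipliers \cite[Sec.~18.1]{hor}. Call a smooth function $a(\nu)$ a symbol of order $\alpha$ if $|a^{(l)}(\nu)|\le C_l(1+|\nu|)^{\alpha-l}$ for all $l$. The corresponding multiplier maps a compactly supported distribution that is $H^\beta$ near a point to a distribution that is $H^{\beta-\alpha}$ near that point.

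Fix a point of $I$. Cutting $\kappa$ off smoothly outside a small neighbourhood of $0$ changes $\kappa*\mathcal F$ by a smooth function. Cutting $\mathcal F$ off far to the right changes nothing near the point. We may thus assume that both have compact support. Let $\chi(\nu)=\int e^{-i\nu\sigma}\kappa(\sigma)\,d\sigma$.

(a) Here $\kappa$ is $\sigma_+^{-1/2}$ times a test function, so $\chi$ is a symbol of order $-1/2$.

(b) By (\ref{eq:logker}), $(\sigma^l\kappa)^{(l)}$ is integrable and the lower derivatives of $\sigma^l\kappa$ vanish at $0$. Hence $\chi^{(l)}(\nu)=\Oh(|\nu|^{-l})$. Now split the integral defining $\chi$ at $\sigma=1/|\nu|$. Using $|e^{-i\nu\sigma}-1|\le|\nu|\sigma$ on the first part, and one integration by parts on the second, we get for large $|\nu|$
\[
\chi(\nu)=\int_0^{1/|\nu|}\kappa+\Oh(\ln^{-2}|\nu|),\qquad\text{so that}\qquad|\chi(\nu)|\ge\frac{c}{\ln|\nu|}.
\]
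Consequently $(1/\chi)^{(l)}=\Oh(|\nu|^{-l}\ln^{l+1}|\nu|)$, and $1/\chi$ agrees for large $|\nu|$ with a symbol of order $1/4$. Its multiplier maps $\kappa*\mathcal F$ to $\mathcal F$ plus a smooth function.
\end{IEEEproof}

\section{}

Let $V$ be uniform on $(0,\pi)$, and define
\[
U=u(V),\qquad u(v)=\frac{\sin v}{v}\,e^{v\cot v}.
\]
Differentiation gives
\begin{equation}\label{eq:h}
h(v):=-\frac{u(v)}{u'(v)}=\frac{v\sin^2v}{(\sin v-v\cos v)^2+v^2\sin^2v}>0 .
\end{equation}
Thus $u$ decreases from $e$ to $0$, and $U$ has a smooth density on $(0,e)$. The first property is a known integral \cite{nuttall}; we include its short proof.

\begin{property}\label{pr:U}
For $s>0$ we have $\E[U^s]=s^s/\Gamma(s+1)$.
\end{property}
\begin{IEEEproof}
By Hankel's formula, $s^s/\Gamma(s+1)=\frac1{2\pi i}\int e^{sz}z^{-s}\,dz/z$. We take the contour $z=v\cot v+iv=(v/\sin v)e^{iv}$, $|v|<\pi$. On it, $e^{sz}z^{-s}=u(v)^s$ is even in $v$, and $dz/z=d\ln|z|+i\,dv$. The first differential contributes zero by symmetry, and the second gives $\E[U^s]$.
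\end{IEEEproof}

\begin{property}\label{pr:pi}
The law of the backlog is given by (\ref{eq:pi}).
\end{property}
\begin{IEEEproof}
Let $N_j$ be the number of ways to place $j$ tags in $j$ slots with no tag alone, and let $N_0=1$. Choosing the successful tags, their slots, and a matching between the two, we find
\[
\pi_n(j)=\binom nj^2\frac{(n-j)!\,N_j}{n^n}=\binom nj\frac{N_j/j!}{w_n}.
\]
Summing over $j$ gives $\sum_j\binom njN_j/j!=w_n=\E[U^n]$. Binomial inversion yields $N_j/j!=\E[(U-1)^j]$.
\end{IEEEproof}

\begin{property}\label{pr:kappa}
Let $\kappa_1$ be the density of $-\ln(U/e)$. Let $\kappa_2$ and $\kappa_3$ be the unnormalized densities of $-\ln\frac{U-1}{e-1}$ on the event $U>1$, and of $-\ln(1-U)$ on the event $U<1$. They are smooth on $(0,\infty)$, and:
\begin{enumerate}
\item[(a)] for $j=1,2$ we have $\kappa_j(\sigma)=\sigma^{-1/2}g_j(\sigma)$, where $g_j$ is analytic at $0$, both $g_j$ and $g_j'$ are $\Oh(1+\sigma)$, and $g_1(0)=1/(\pi\sqrt2)$, $g_2(0)=\sqrt q\,g_1(0)$;
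\item[(b)] $\kappa_3$ satisfies (\ref{eq:logker}).
\end{enumerate}
\end{property}
\begin{IEEEproof}
(a) Near $v=0$ the two variables are analytic functions of $v^2$, namely $\sigma=v^2/2+\Oh(v^4)$ and $\sigma=v^2/(2q)+\Oh(v^4)$. Hence $v$ equals $\sqrt{2\sigma}$, respectively $\sqrt{2q\sigma}$, times an analytic function of $\sigma$ with value $1$ at $0$. Since $\kappa_j=\pi^{-1}dv/d\sigma$, the claims at $0$ follow. Furthermore, $dv/d\sigma$ equals $h(v)$ for $j=1$ and $h(v)(1-1/u(v))$ for $j=2$. By (\ref{eq:h}), these are smooth in $v$ up to the respective end points $\pi$ and $u^{-1}(1)$. So $\kappa_j$ and $\kappa_j'$ are bounded for $\sigma\ge1$.

(b) As $v\to\pi$ we have $\ell=-\ln u(v)\sim\pi/(\pi-v)$. Hence $\PR(U<y)\sim1/\ln(1/y)$ as $y\to0$. The density of $-\ln U$ is $h(v)/\pi$, and $d/d\ell=h(v)\,d/dv$. Since $h(v)=\Oh((\pi-v)^2)$, this density and all its derivatives are $\Oh(\ell^{-2})$. The $l$-th derivative of the density of $U$ is therefore $\Oh(y^{-1-l}\ln^{-2}y)$. The change of variable $\sigma=-\ln(1-y)$ is regular at $0$ and preserves these estimates.
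\end{IEEEproof}

\begin{property}\label{pr:D}
Let $G(s)=\Gamma(s+1)/\Gamma(s+3/2)$.
\begin{enumerate}
\item[(a)] Define $D_1(n)$ and $D_2(n)$ for $n\ge0$ by
\[
w_n=\frac{e^n}{\sqrt{2\pi}}\,G(n)D_1(n),\qquad m_n^+=\sqrt q\,\frac{(e-1)^n}{\sqrt{2\pi}}\,G(n)D_2(n).
\]
For $n\ge1$ they are values of functions $D_j(s)=1+\int_0^\infty e^{-s\sigma}d_j(\sigma)\,d\sigma$, with $d_j$ continuous, $\Oh(1+\sigma)$ and analytic at $0$.
\item[(b)] $1/w$ and $1/m^+$ are moment sequences on $[0,p]$ and $[0,1/(e-1)]$, respectively.
\end{enumerate}
\end{property}
\begin{IEEEproof}
(a) The numbers $e^{-n}w_n$ and $(e-1)^{-n}m_n^+$ are the Laplace transforms of $\kappa_1$ and $\kappa_2$ at $s=n$. Euler's Beta integral gives
\[
\frac1{G(s)}=\Big(s+\frac12\Big)\int_0^\infty e^{-s\sigma}\sigma^{-1/2}g_0(\sigma)\,d\sigma,\qquad g_0(\sigma)=\sqrt{\frac{\sigma}{\pi(e^\sigma-1)}} .
\]
The convolution of $\kappa_j$ with $\sigma^{-1/2}g_0$ is
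\[
\psi_j(\sigma)=\int_0^1\frac{g_j(\sigma\tau)\,g_0(\sigma(1-\tau))}{\sqrt{\tau(1-\tau)}}\,d\tau .
\]
By Property \ref{pr:kappa}a it is smooth on $[0,\infty)$ and analytic at $0$, both $\psi_j$ and $\psi_j'$ are $\Oh(1+\sigma)$, and $\psi_j(0)=\sqrt\pi\,g_j(0)$. An integration by parts now gives
\[
\frac1{G(s)}\int_0^\infty e^{-s\sigma}\kappa_j(\sigma)\,d\sigma=\psi_j(0)+\int_0^\infty e^{-s\sigma}\Big(\psi_j'+\frac{\psi_j}2\Big)d\sigma .
\]
This is the claim, with $d_j=(\psi_j'+\psi_j/2)/\psi_j(0)$.

(b) By (a), $D_j(s)\to1$ uniformly as $\Real s\to\infty$. So $1/(G(s)D_j(s))$ is analytic and polynomially bounded in a right half-plane. Lemma \ref{lem:rules}d and a change of scale finish the proof.
\end{IEEEproof}

\end{document}
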